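# The order of the discrete time scheme for differential games with maximum cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Euler dynamic programming scheme, with time step $h$, for zero-sum differential games whose cost is the maximum of a function along the trajectory. The data are Lipschitz in the state, the control sets are compact, and the minimizing player moves first, with controls in $A$. The classical error estimate has order $\sqrt h$. We prove that the error is at most a constant times

$$\omega(h)=\inf\Big\{Nh+\Big(h\sum_{i=1}^N\operatorname{diam}A_i\Big)^{1/2}:\ A=A_1\cup\dots\cup A_N\Big\},$$

where diameters measure the effect of the controls on the dynamics. No convexity, semiconcavity or Isaacs condition is assumed. In particular the scheme has order one whenever $A$ is finite. Its finite element version with mesh size $k$ then has error $O(k^{2/3})$ for $h\asymp k^{2/3}$.

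For compact $A\subset\mathbb R^m$ with at least three points, and dynamics that are Lipschitz in the control, the estimate with Euclidean diameters is optimal up to a factor $\log(1/h)$. It is optimal up to a constant if $m=1$. In this class, order one holds for all games if and only if $A$ is finite, and every order between $1/2$ and $1$ occurs.

**Keywords:** *minimax problems, differential games, Isaacs equation, Euler scheme, error estimates.*

**AMS Classification:** Primary: 49N70, 49M25. Secondary: 49L20, 65M15.

## 1 Introduction and description of the problem

### 1.1 Description of the problem

Two players act on the system

$$y'(s)=g(y(s),\alpha(s),\beta(s)),\quad t\le s\le T,\qquad y(t)=x\in\mathbb R^r, \tag{1}$$

through measurable controls $\alpha$ and $\beta$ with values in $A$ and $B$. The first player minimizes, and the second maximizes, the cost

$$J(t,x,\alpha,\beta)=\max\Big\{\operatorname*{ess\,sup}_{s\in[t,T]}f(y(s),\alpha(s),\beta(s)),\ \psi(y(T))\Big\}. \tag{2}$$

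A strategy of the second player is a nonanticipative map $\Gamma:\alpha\mapsto\beta$, in the sense of [9]: controls that agree a.e. on $[t,s]$ have images that agree a.e. on $[t,s]$. The function to be computed is the upper value

$$u(t,x)=\sup_\Gamma\inf_\alpha J(t,x,\alpha,\Gamma[\alpha]),\qquad u(T,x)=\psi(x). \tag{3}$$

When $B$ is a single point and $\psi=\min_a f(\cdot,a)$, this is the minimax control problem of Barron and Ishii [4]. For that problem, Di Marco and González [8] proved an error estimate of order $\sqrt h$ for the discretization in time, and of order $\sqrt k$ for the full discretization with $h\asymp k$. They attributed the exponent $1/2$ to a hidden opponent, who chooses when to stop and thereby destroys semiconcavity.

This leads to the question of when an opponent lowers the order of the scheme, and by how much. We answer it for general opponents. The worst-case order in time is governed by the length, measured at a scale depending on $h$, of the control set of the player who moves first.

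Our results are as follows.

In §2 we prove $|u-u^h|\le C\omega(h)$ for the discrete time scheme, under the assumptions of §1.2. If $A$ has $N$ elements, the error is at most $CNh$, for any compact $B$.

In §3 we obtain the fully discrete estimate $C(\omega(h)+k/\sqrt h)$.

In §4 we add an integral cost.

In §5 we prove lower bounds for compact $A\subset\mathbb R^m$ with at least three points. They match the upper bound up to a logarithm. They match it up to a constant when $m=1$, or when $A$ has a connected subset with more than one point. Convexity of $B$ and the Isaacs condition do not improve the worst case.

In §6 we compute the order for several control sets. We also show that with a single controller the order in time is always one.

### 1.2 Technical assumptions and the modulus $\omega$

**A₁)** $A$ and $B$ are compact metric spaces.

**A₂)** The functions $g,f,\psi$ are continuous and $L$-Lipschitz in $x$, and $|g|\le M$.

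**A₃)** A splitting $g(x,a,b)=g_1(x,a)+g_2(x,a,b)$ is fixed, with $g_1,g_2$ continuous, $L$-Lipschitz in $x$ and bounded by $M$. If $f$ depends on $a$, we require $g_1=0$.

Assumption A₃ excludes no game, since $g_1=0$ is always allowed. A nontrivial splitting may give a smaller error bound.

We equip $A$ with the pseudodistance

$$d(a,a')=\sup_{x,b}|g_2(x,a,b)-g_2(x,a',b)|$$

and define

$$\omega(h)=\inf\Big\{Nh+\Big(h\sum_{i=1}^N\operatorname{diam}_dA_i\Big)^{1/2}\Big\}. \tag{4}$$

The infimum is over all finite covers $A_1,\dots,A_N$ of $A$. Always $h\le\omega(h)\le h+\sqrt{2Mh}$.

### 1.3 Earlier work

The approximation of differential games by discrete ones goes back to Fleming [11]. Games with maximum cost were studied by Barron [3]. The order $\sqrt h$ follows from the extremal shift method of Krasovskii and Subbotin [15], or from viscosity methods [18].

Order one was known in special cases. Sandberg [17] proved it for nonconvex differential inclusions, where there is one player. Bokanowski and Warin [5, Theorem 2.7] proved it for a class of games with separated dynamics $g_1(x,a)+g_2(x,b)$. This is the closest result to ours. For control problems with semiconcave data, González and Tidball [12] obtained the fully discrete order $k^{2/3}$. We know of no earlier improvement on $\sqrt h$ for general games with finitely many controls and coupled dynamics, nor of an estimate of the form (4).

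For vector balancing games, the contrast between finite and infinite sets of moves is classical; see Spencer [19] and Bárány [1]. The first example of §5 is a game of that kind, as is the game of Kohn and Serfaty [14].

Our proof uses an auxiliary trajectory, or guide, as in [15]. It aims at the guide by means of a convex potential, as in [13]. The potential is built from the log-Laplace transform of a convex body, the function used by Bubeck and Eldan [7] for their entropic barrier. The additional ingredients are the one-step inequality of Lemma 2.1, a separate error account for each set of the cover, and a guide that runs on its own clock.

## 2 The discrete time approximation

### 2.1 The discrete time game

Let $h=T/\mu$ with $\mu$ an integer, and let $t_n=nh$. The scheme is

$$u^h(n,x)=\min_{a\in A}\max_{b\in B}\max\big\{f(x,a,b),\ u^h(n+1,x+hg(x,a,b))\big\},\qquad u^h(\mu,x)=\psi(x). \tag{5}$$

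By induction each $u^h(n,\cdot)$ is Lipschitz, so the extrema are attained. Put $F(x,a)=\max_b f(x,a,b)$.

A *discrete play* is a sequence $x_{n+1}=x_n+hg(x_n,a_n,b_n)$, $0\le n<\mu$. Two properties follow at once from (5).

**P₁)** If each $a_n$ attains the minimum at $(n,x_n)$, then $\psi(x_\mu)$ and all the numbers $F(x_n,a_n)$ are at most $u^h(0,x_0)$.

**P₂)** If each $b_n$ attains the maximum at $(n,x_n,a_n)$, then $u^h(0,x_0)\le\max\{\max_nF(x_n,a_n),\psi(x_\mu)\}$.

**Note 2.1** In §§2–4, the letter $C$ stands for constants depending only on $r,T,L,M$.

### 2.2 Aiming with convex bodies

Fix a cover of $A$ by nonempty sets $A_i$, of diameters $D_i$, such that

$$\eta:=Nh+\Big(h\sum_iD_i\Big)^{1/2}\le2\omega(h).$$

Since $d$ is lower semicontinuous, we may take the $A_i$ closed. With $\delta_i=D_i+\eta$ we have

$$Nh\le\eta\le\delta_i\le C,\qquad h\sum_i\delta_i\le2\eta^2. \tag{6}$$

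The following inequality replaces the expansion of the squared Euclidean norm in the extremal shift method. Its constants do not depend on the shape of the body.

**Lemma 2.1** *There are $\varepsilon_0,C_0>0$, depending only on $r$, with the following property. Let $G\subset\mathbb R^r$ be a compact convex set with nonempty interior, and let $\Lambda(\theta)=\log\int_Ge^{\theta\cdot z}dz$. Let $\theta\in\mathbb R^r$ and $v,w\in G$ satisfy $\theta\cdot w\ge\max_{z\in G}\theta\cdot z-3$. Then, for $0<\varepsilon\le\varepsilon_0$ and all $\theta'\in\mathbb R^r$,*

$$\varepsilon\,\theta'\cdot(v-w)\le\Lambda(\theta')-\Lambda(\theta)-\nabla\Lambda(\theta)\cdot(\theta'-\theta)+\varepsilon\big(\theta\cdot(v-w)\big)^++C_0\varepsilon^2. \tag{7}$$

Let $U$ be the closed unit ball. Using Minkowski sums, define

$$G_i(x)=\operatorname{conv}g_2(x,A_i,B)+\operatorname{conv}\big(-g_1(x,A_i)\big)+\delta_iU,$$

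$$\Phi_i(x,p)=\delta_i\log\Big(\frac1{|G_i(x)|}\int_{G_i(x)}e^{p\cdot z/\delta_i}\,dz\Big).$$

**Lemma 2.2** *For $|p|\le1$ we have $|\Phi_i(x,p)|\le C$ and $|\Phi_i(x,p)-\Phi_i(x',p)|\le C|x-x'|$.*

Both lemmas are proved in the appendix. Now put $\kappa_i=\delta_i/(\varepsilon_0\eta)$ and define the potential

$$P_i(x,e)=\max_{|p|\le1}\{p\cdot e-\kappa_i\Phi_i(x,p)\}. \tag{8}$$

Let $p_i(x,e)$ be the maximizer, which is unique by strict convexity.

**Definition 2.1** An *account of class $i$* is a finite sequence $e_0=0$, $e_{j+1}=e_j+v_j-w_j$, together with base points $z_j$ satisfying $\sum_j|z_{j+1}-z_j|\le MT$. Writing $\pi_j=p_i(z_j,e_j)$, we require

$$v_j,w_j\in G_i(z_j),\qquad \pi_j\cdot w_j\ge\max_{z\in G_i(z_j)}\pi_j\cdot z-3\delta_i. \tag{9}$$

**Lemma 2.3** *Every account of class $i$ satisfies*

$$|e_n|\le C\Big(\frac{\delta_i}\eta+n\eta\Big)+\sum_{j<n}\big(\pi_j\cdot(v_j-w_j)\big)^+. \tag{10}$$

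**Proof:** Consider one step and drop the indices. The optimality of $\pi$ in (8) gives

$$(e-\kappa\nabla\Phi(\pi))\cdot(p-\pi)\le0\qquad\text{for }|p|\le1.$$

For such $p$ it follows that

$$p\cdot(e+v-w)-\kappa\Phi(p)\le P(e)+p\cdot(v-w)-\kappa\big[\Phi(p)-\Phi(\pi)-\nabla\Phi(\pi)\cdot(p-\pi)\big].$$

Apply (7) with $\theta=\pi/\delta$, $\theta'=p/\delta$ and $\varepsilon=1/\kappa\le\varepsilon_0$, and multiply it by $\kappa\delta$. Since $\delta/\kappa=\varepsilon_0\eta$, maximizing over $p$ gives

$$P_i(z_j,e_{j+1})\le P_i(z_j,e_j)+\big(\pi_j\cdot(v_j-w_j)\big)^++C\eta.$$

By Lemma 2.2, changing the base point from $z_j$ to $z_{j+1}$ changes $P_i$ by at most $C\kappa_i|z_{j+1}-z_j|$. The same lemma gives $\big|P_i(z,e)-|e|\big|\le C\kappa_i$. Summing over $j$ proves (10). □

### 2.3 Approximation of the replies by discrete replies

**Lemma 2.4** *For every $x_0$ and every strategy $\Gamma$ there is a control $\alpha$, constant on each $[t_n,t_{n+1})$, such that*

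$$J(0,x_0,\alpha,\Gamma[\alpha])\le u^h(0,x_0)+C\eta.$$

**Proof:** We construct $\alpha$ together with a discrete play starting at $x_0$ and one account for each class. Let $e^i$ denote the current value of the account of class $i$.

At step $n$, take $a_n$ attaining the minimum in (5) at $(n,x_n)$, and an index $i$ with $a_n\in A_i$. Set $\alpha=a_n$ on $[t_n,t_{n+1})$. This determines $\beta=\Gamma[\alpha]$ a.e. on that interval.

Let $\pi=p_i(x_n,e^i)$. Choose $b_n$ maximizing $\pi\cdot g_2(x_n,a_n,\cdot)$, and choose $q\in g_1(x_n,A_i)$ minimizing $\pi\cdot q$. Add $v-w$ to $e^i$, with base point $x_n$, where

$$v=\frac1h\int_{t_n}^{t_{n+1}}g_2(x_n,a_n,\beta(s))\,ds-q,\qquad w=g_2(x_n,a_n,b_n)-q.$$

Both vectors lie in $G_i(x_n)$, and $\pi\cdot(v-w)\le0$. The definition of $D_i$ gives

$$\max_{b\in B}\pi\cdot g_2(x,a,b)\ge\max_{A_i\times B}\pi\cdot g_2(x,\cdot,\cdot)-D_i\qquad(a\in A_i,\ |\pi|\le1). \tag{11}$$

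Hence (9) holds. The accounts make at most $\mu$ steps in total, so (10) and (6) give, at every stage,

$$h\sum_i|e^i|\le C\Big(\frac h\eta\sum_i\delta_i+T\eta\Big)\le C\eta. \tag{12}$$

After $n$ steps,

$$y(t_n)-x_n=h\sum_ie^i+\sum_{j<n}\int_{t_j}^{t_{j+1}}\big[g(y(s),a_j,\beta(s))-g(x_j,a_j,\beta(s))\big]ds.$$

Thus $|y(t_n)-x_n|\le C\eta+Lh\sum_{j<n}|y(t_j)-x_j|$. Gronwall's inequality gives $|y(t_n)-x_n|\le C\eta$. The conclusion follows from P₁ and A₂. □

### 2.4 Approximation of measurable controls by discrete moves

In the other direction, the first player may change control arbitrarily fast, while the guide can use only one control per step. We let the guide make a move of class $i$ each time $\alpha$ has spent a further time $h$ in that class.

**Lemma 2.5** *For every $x_0$ there is a strategy $\Gamma$ such that, for all $\alpha$,*

$$J(0,x_0,\alpha,\Gamma[\alpha])\ge u^h(0,x_0)-C\eta.$$

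**Proof:** Fix a level $\lambda$, to be chosen at the end.

*1. Batches.* Let $A_i'=A_i\setminus\bigcup_{j<i}A_j$. Given $\alpha$, put $\tau_{i,0}=0$. For $j\ge1$, let $\tau_{i,j}$ be the first instant, if there is one, at which the time spent by $\alpha$ in $A_i'$ reaches $jh$. The set

$$\{s\in[\tau_{i,j-1},\tau_{i,j}]:\alpha(s)\in A_i'\}$$

is a *batch* of class $i$. It has measure $h$, opens at $\tau_{i,j-1}$ and closes at $\tau_{i,j}$. Each class also has a last, incomplete batch, which never closes.

List the complete batches as $I_0,\dots,I_{\nu-1}$ in order of closing, breaking ties by class. Let $s_n'$ and $s_n$ be the opening and closing instants of $I_n$, and put $s_\nu=T$. Each class has one open batch at a time. Therefore

$$\sum_{n<\nu}(s_n-s_n')\le NT,\qquad \Big|[0,s_n]\setminus\bigcup_{j<n}I_j\Big|\le Nh\quad(0\le n\le\nu). \tag{13}$$

In particular $nh\le s_n\le(n+N)h$ and $\mu-N\le\nu\le\mu$.

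*2. The strategy.* All the accounts $e^i$ start at zero. When a batch of class $i$ opens, record the current state $z$ of system (1) and the direction $\pi=p_i(z,e^i)$. Keep both until the batch closes.

If $s\in[t_l,t_{l+1})$ and $\alpha(s)=a\in A_i'$, the reply $\beta(s)$ is:

- (R₁) a maximizer of $f(y(t_l),a,\cdot)$, if $F(y(t_l),a)>\lambda$;
- (R₂) a maximizer of $\pi\cdot g_2(z,a,\cdot)$, otherwise.

For each value of the parameters, we fix selections of these maximizers that are Borel in $a$.

When the batch $I_n$, of class $i$, closes, the guide moves from $x_n$ to $x_{n+1}$. Let

$$S_n=\{a\in A_i:F(y(s_n),a)\le\lambda+2LM\eta\},\qquad H(a)=\max_b\pi\cdot g(z,a,b).$$

Choose $a_n$ minimizing $H$ on the compact set $S_n$, or any point of $A_i$ if $S_n$ is empty. Choose $b_n$ attaining the maximum in (5) at $(n,x_n,a_n)$. Then add to $e^i$ the vector

$$\Delta_n=g(z,a_n,b_n)-\frac1h\int_{I_n}g(z,\alpha(s),\beta(s))\,ds.$$

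All choices are made by fixed rules. This defines $\beta$ and $y$ successively on the finitely many intervals between the instants $s_n$ and $t_l$. The construction on $[0,s]$ uses $\alpha$ only on $[0,s]$, up to null sets. It therefore defines a strategy $\Gamma$.

If (R₁) is used on a set of positive measure, then

$$J(0,x_0,\alpha,\Gamma[\alpha])\ge\lambda-LMh. \tag{14}$$

In steps 3–5 we assume that it is not. Then, for almost every $s$,

$$F(y(s'),\alpha(s))\le\lambda+2LM\eta\qquad\text{whenever }|s'-s|\le\eta. \tag{15}$$

*3. The accounts.* By the definition of the closing instant, $I_n\cap[s_n-\eta,s_n]$ has positive measure. So $S_n$ is nonempty, by (15). If $f$ does not depend on $a$, this implies $S_n=A_i$.

Write $\Delta_n=v-w$, where

$$v=g_2(z,a_n,b_n)-\frac1h\int_{I_n}g_1(z,\alpha)\,ds,\qquad w=\frac1h\int_{I_n}g_2(z,\alpha,\beta)\,ds-g_1(z,a_n).$$

Both vectors lie in $G_i(z)$. By (R₂) and (11), the scalar product of $\pi$ with the first term of $w$ is at least $\max_{A_i\times B}\pi\cdot g_2(z,\cdot,\cdot)-D_i$. We also have

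$$\pi\cdot g_1(z,a_n)\le\min_{A_i}\pi\cdot g_1(z,\cdot)+D_i.$$

This is trivial if $g_1=0$. Otherwise, by A₃, the point $a_n$ minimizes $H$ on all of $A_i$, and the inequality follows from (11). Since $2D_i+\delta_i\le3\delta_i$, condition (9) holds. In particular $\pi\cdot\Delta_n\le3\delta_i$.

If $s_n-s_n'\le\eta$, then (15) gives $\alpha(s)\in S_n$ for almost every $s\in I_n$. For those $s$,

$$\pi\cdot g(z,a_n,b_n)\le H(a_n)\le H(\alpha(s))=\pi\cdot g(z,\alpha(s),\beta(s)),$$

and so $\pi\cdot\Delta_n\le0$. Each class has at most $T/\eta$ batches with $s_n-s_n'>\eta$. The last sum in (10) is therefore at most $3T\delta_i/\eta$, and (12) holds again.

*4. The trajectories.* Let $z_j=y(s_j')$. For $n\le\nu$, after $n$ moves of the guide,

$$\begin{aligned}x_n-y(s_n)={}&h\sum_ie^i+h\sum_{j<n}\big[g(x_j,a_j,b_j)-g(z_j,a_j,b_j)\big]\\&+\sum_{j<n}\int_{I_j}\big[g(z_j,\alpha,\beta)-g(y,\alpha,\beta)\big]ds-\int_{[0,s_n]\setminus\bigcup_{j<n}I_j}g(y,\alpha,\beta)\,ds.\end{aligned}$$

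On $[s_j',s_j]$ we have $|y-z_j|\le M(s_j-s_j')$. From (12) and (13),

$$|x_n-y(s_n)|\le C\eta+CNh+Lh\sum_{j<n}|x_j-y(s_j)|.$$

Hence $|x_n-y(s_n)|\le C\eta$ for $0\le n\le\nu$.

*5. The costs.* By (15) there is $\bar a$ with $F(y(T),\bar a)\le\lambda+2LM\eta$. Complete the discrete play with $a_n=\bar a$ and optimal replies $b_n$, for $\nu\le n<\mu$. There are at most $N$ such steps, so the guide stays within $C\eta$ of $y(T)$ during them.

Consequently $F(x_n,a_n)\le\lambda+C\eta$ for all $n<\mu$, and P₂ gives

$$u^h(0,x_0)\le\max\{\lambda,\psi(y(T))\}+C_1\eta, \tag{16}$$

with $C_1$ independent of $\lambda$ and $\alpha$.

Finally, choose $\lambda=u^h(0,x_0)-(C_1+1)\eta$. For each $\alpha$, either (14) holds, or (16) holds and forces $\psi(y(T))\ge u^h(0,x_0)-C_1\eta$. Either alternative proves the lemma. □

### 2.5 Rate of convergence

**Theorem 2.1** *Assume A₁–A₃. There is a constant $C=C(r,T,L,M)$ such that, for all $x$ and $0\le n\le\mu$,*

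$$|u(nh,x)-u^h(n,x)|\le C\,\omega(h). \tag{17}$$

**Proof:** For $n=0$, combine Lemmas 2.4 and 2.5 with $\eta\le2\omega(h)$. The data are autonomous, so the same argument applies on the shorter interval $[nh,T]$. □

**Corollary 2.1** *Under A₁–A₃, the error in (17) is:*

1. *at most $CNh$, if $A$ has $N$ elements;*
2. *at most $Ch$, if $g=g_1(x,a)+g_2(x,b)$ and $f$ does not depend on $a$;*
3. *$O(h^{1/(1+\sigma)})$, if $A$ can be covered by $O(\rho^{-\sigma})$ sets of $d$-diameter at most $\rho$, as $\rho\to0$;*
4. *$o(\sqrt h)$, if $A$ has finite covers for which $\sum_i\operatorname{diam}_dA_i$ is arbitrarily small.*

**Proof:** For 1, cover $A$ by its points. For 2, note that $d=0$. For 3, take $\rho=h^{1/(1+\sigma)}$. For 4, divide (4) by $\sqrt h$ and let $h\to0$ with the cover fixed. □

**Remark 2.1** In Lemma 2.4, the control $a_n$ depends only on the opponent's control before $t_n$. The construction is thus a sample-and-hold strategy. By Theorem 2.1, it guarantees a cost at most $u(0,x_0)+C\omega(h)$ in the continuous game.

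**Remark 2.2** Suppose that $f$ depends on $x$ only. Omit (R₁) and take $S_n=A_i$. Both constructions then give $\max_n|x_n-y(t_n)|\le C\eta$, whatever discrete feedback is being followed, so the continuous and discrete costs differ by at most $C\eta$. This argument does not use which player minimizes. Hence (17) also holds for the lower value and the scheme with $\max_b\min_a$, with the roles of $A$ and $B$ exchanged in the definition of $\omega$. If such a game has a value, it can be approximated with order one as soon as either player has finitely many controls.

## 3 Fully discrete solutions

### 3.1 The discrete problem

Take a locally finite triangulation of $\mathbb R^r$ by simplices of diameter at most $k$. Let $V_k$ be its set of vertices and $\mathcal I_k$ the piecewise linear interpolation operator. For $X\in V_k$, set $u_k^h(\mu,X)=\psi(X)$ and

$$u_k^h(n,X)=\min_a\max_b\max\big\{f(X,a,b),\ \mathcal I_ku_k^h(n+1,\cdot)(X+hg(X,a,b))\big\}. \tag{18}$$

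For a single player this is the scheme of [8], where the term $k/\sqrt h$ below already appears.

### 3.2 Rate of convergence

**Theorem 3.1** *Under A₁–A₃, for $X\in V_k$ and $0\le n\le\mu$,*

$$|u(nh,X)-u_k^h(n,X)|\le C\Big(\omega(h)+\frac k{\sqrt h}\Big). \tag{19}$$

*In cases 1 and 2 of Corollary 2.1, the choice $h\asymp k^{2/3}$ gives an error $O(k^{2/3})$.*

**Proof:** Let $L_n=L(1+Lh)^{\mu-n}$. We claim that, for $X\in V_k$ and $x\in\mathbb R^r$,

$$|u_k^h(n,X)-u^h(n,x)|\le L_n\big(|X-x|^2+(\mu-n)k^2\big)^{1/2}. \tag{20}$$

This is clear for $n=\mu$. Assume it for $n+1$ and fix $(a,b)$. Write $X+hg(X,a,b)=\sum_j\gamma_jX_j$ in barycentric coordinates, and let $x'=x+hg(x,a,b)$. Then

$$\sum_j\gamma_j|X_j-x'|^2\le(1+Lh)^2|X-x|^2+k^2.$$

By Jensen's inequality, the continuation values in (18) and (5) differ by at most the right side of (20). So do the values of $f$. Maxima and minima preserve this bound, which proves the claim. Now take $x=X$ and use Theorem 2.1. □

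## 4 Extension to accumulated costs

Let $\ell(x,a,b)$ be continuous, bounded by $M$ and $L$-Lipschitz in $x$. Put $Z(s)=\int_t^s\ell(y,\alpha,\beta)\,ds'$ and replace (2) by

$$\max\Big\{\operatorname*{ess\,sup}_{s\in[t,T]}\big[Z(s)+f(y(s),\alpha(s),\beta(s))\big],\ Z(T)+\psi(y(T))\Big\}.$$

In (5) and (18), add $h\ell$ to the continuation value.

**Theorem 4.1** *Assume A₁ and A₂, and A₃ for the pair $(g,\ell)$ in place of $g$. Compute $\omega$ from this pair. Then (17) and (19) hold for the problem with accumulated cost.*

**Proof:** Take $(x,Z)$ as the state, with dynamics $(g,\ell)$ and costs $Z+f$ and $Z+\psi$. The continuous and discrete values of this game are $Z+u$ and $Z+u^h$. Theorem 2.1 gives (17).

The proof of (20) applies with $L_\mu=L$ and $L_n=(1+Lh)L_{n+1}+Lh$. This gives (19). □

## 5 Optimality of the estimate

In this section $T=1$, and $A\subset\mathbb R^m$ is compact and has at least three points. The positive constants $c,C$ may depend on $A$.

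Let $\omega_A$ be the modulus (4) computed with Euclidean diameters. If $g$ and $\ell$ are Lipschitz in $a$, uniformly in $(x,b)$, then the trivial splitting gives an error $O(\omega_A(h))$.

Let $q(\rho)$ be the largest number of points of $A$ whose orthogonal projections on some line are at mutual distances at least $\rho$. Define

$$\underline\omega_A(h)=\sup_{0<\rho\le1}\min\{\rho,\ h\,q(\rho)\}.$$

**Lemma 5.1** *For small $h$ we have $\underline\omega_A(h)\ge c\,\omega_A(h)/\log(1/h)$. The logarithm can be omitted if $m=1$, or if $A$ has a connected subset with more than one point.*

The proof is in the appendix.

### 5.1 One game for all time steps

**Theorem 5.1** *In $\mathbb R^{1+m}$, take $B=\{-1,1\}$, $g(x,a,b)=b\,(1,a)$, $\psi(x)=-|x|$ and $f\equiv-M$, where $M=\max|g|$. Then, for every $h=1/\mu$,*

$$u(0,0)-u^h(0,0)\ge c\,\underline\omega_A(h).$$

**Proof:** From the origin, the cost of a discrete play is $-|x_\mu|$. By choosing signs with $x_n\cdot g\le0$, the second player ensures $|x_\mu|^2\le M^2h$. So $-M\sqrt h\le u^h(0,0)\le0$, and Theorem 2.1 gives $u(0,0)=0$.

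Fix $\rho\le1$ and put $K=\lfloor(q(\rho)-1)/2\rfloor$. Choose a unit vector $\xi$ and points $a^{-K},\dots,a^K$ of $A$ such that the numbers $\theta_j=\xi\cdot a^j$ increase with gaps at least $\rho$. Define $R$ on the integers from $-K-1$ to $K+1$ by $R(0)=0$ and

$$R(j+1)-R(j)=\theta_j+\rho/2\quad(|j|\le K),\qquad R(-K)-R(-K-1)=\theta_{-K}-\rho/2.$$

Then $R(j)-R(j-1)\le\theta_j-\rho/2$ for $|j|\le K$.

The state always has the form $x=(jh,x')$ with $j$ an integer. While $|j|\le K$, the first player uses $a^j$. For either reply, the quantity

$$W=hR(j)-\xi\cdot x'$$

increases by at least $h\rho/2$. Also $|W|\le C|x|$. If this phase lasts for all $\mu$ steps, then $|x_\mu|\ge c\rho$.

Otherwise the play reaches a state with $|x|\ge(K+1)h\ge hq(\rho)/2$. Let $a',a''$ be two fixed distinct points of $A$. The distance from $x$ to one of the lines $\mathbb R(1,a')$ and $\mathbb R(1,a'')$ is at least $c|x|$. The first player preserves this distance by using the corresponding control until the end.

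In both cases $|x_\mu|\ge c\min\{\rho,hq(\rho)\}$. □

**Corollary 5.1** *Consider the games with first control set $A$ that satisfy A₁ and A₂ and have $g$ uniformly Lipschitz in $a$.*

1. *Each of them has error $O(\omega_A(h))$. One of them has error at least $c\,\omega_A(h)/\log(1/h)$ for all small $h$. The logarithm can be omitted in the two cases of Lemma 5.1.*
2. *All of them have error $O(h)$ if and only if $A$ is finite.*

**Proof:** Only the necessity in 2 remains to be shown. If $A$ is infinite, one of its coordinate projections is infinite. Hence $q(\sqrt h)\to\infty$, and so $\underline\omega_A(h)/h\to\infty$. □

### 5.2 Games satisfying the Isaacs condition

The preceding game has a nonconvex set of replies. The next result shows that the lower bound does not depend on this feature. Here the game depends on $h$, but the bounds on its data do not.

**Theorem 5.2** *For each $h=1/\mu$ there is a game with accumulated cost, with $r=1$, $B=[-1,1]$, $g=b$, $\psi(x)=|x|$ and $f\equiv-2$, such that*

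$$u^h(0,0)-u(0,0)\ge c\,\underline\omega_A(h).$$

*Its cost $\ell(a,b)$ is bounded by $2$, $C$-Lipschitz in $a$ and concave in $b$. Moreover,*

$$\min_a\max_b\,(pb+\ell(a,b))=\max_b\min_a\,(pb+\ell(a,b))\qquad\text{for all }p\in\mathbb R. \tag{21}$$

**Proof:** Choose $\rho\le1$ with $\min\{\rho,hq(\rho)\}\ge\underline\omega_A(h)/2$, and take $q(\rho)$ points as in the definition of $q$.

*Construction.* Fix three disjoint balls, independent of $h$, with centres in $A$. At least a third of the chosen points lie outside some two of these balls. Call the centres of these two balls $a_+$ and $a_-$. Among those points select $a^{-K},\dots,a^K$, ordered by projection, with $K+1\ge q(\rho)/6$.

Let $\varrho=\rho/(2+\operatorname{diam}A)$, so that $(K+2)\varrho\le1$. Set $\theta(a^j)=j\varrho$ and $\theta(a_\pm)=\pm1$. This function is $C$-Lipschitz, and we extend it to a $C$-Lipschitz map $\theta:A\to[-1,1]$. Define

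$$\theta_-=\min\{\theta,K\varrho\}-\varrho/2,\qquad\theta_+=\max\{\theta,-K\varrho\}+\varrho/2,$$

$$\ell(a,b)=\theta_-(a)\,b^--\theta_+(a)\,b^+.$$

The intervals $[\theta_-(a),\theta_+(a)]$ have union $I=[-1-\varrho/2,\,1+\varrho/2]$. Also

$$\max_b\,(pb+\ell(a,b))=\operatorname{dist}\big(p,[\theta_-(a),\theta_+(a)]\big).$$

So the left side of (21) is $\operatorname{dist}(p,I)$. One of the constant replies $0,1,-1$ guarantees this amount, which proves (21). Since $|\ell|\le2$, the cost of a play is $Z+|x|$ evaluated at the final time.

*The continuous value.* Consider the same game with another step $h'$, and let $\phi(x)=\sqrt{x^2+h'}$. The first player can choose $a$ with $\phi'(x)\in[\theta_-(a),\theta_+(a)]$. Then $Z+\phi(x)$ increases by at most $(h')^{3/2}/2$ per step. Hence $u^{h'}(0,0)\le\frac32\sqrt{h'}$, and Theorem 4.1 gives $u(0,0)\le0$.

*The discrete value.* Return to the step $h$, and let $W=Z+\varrho x^2/h$. Suppose $|x|\le Kh/2$, so that $p=2\varrho x/h$ satisfies $|p|\le K\varrho$. The replies $b=1$ and $b=-1$ change $W$ by

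$$h(p+\varrho-\theta_+(a))\qquad\text{and}\qquad h(-p+\varrho+\theta_-(a)).$$

One of these is at least $h\varrho/2$. Indeed, their sum is $h\varrho$ if $|\theta(a)|\le K\varrho$. The second is large enough if $\theta(a)>K\varrho$, and the first is large enough if $\theta(a)<-K\varrho$.

The second player makes such replies while $|x|\le Kh/2$, and uses $b=0$ afterwards. Throughout, $|x|\le(K+2)h/2$, so $\varrho x^2/h\le|x|/2$. If the first phase lasts $n$ steps, the cost is therefore at least $nh\varrho/2+|x_\mu|/2$.

Either $n=\mu$, or $|x_\mu|\ge(K+1)h/2$. Thus

$$u^h(0,0)\ge\min\{\varrho/2,(K+1)h/4\}\ge c\,\underline\omega_A(h).\qquad\square$$

## 6 Examples

### 6.1 Control sets on the line

Let $A\subset\mathbb R$, and let $N_A(\rho)$ be the least number of intervals of length $\rho$ that cover $A$. Then

$$\omega_A(h)\asymp\inf_{\rho>0}\{\rho+hN_A(\rho)\}.$$

One inequality follows by using these intervals in (4). For the other, take any cover and let $\eta$ be the value it gives in (4). Then $N_A(\eta)\le\sum_i(1+D_i/\eta)\le2\eta/h$.

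By Corollary 5.1, the following are the exact orders of the error in the game of Theorem 5.1. No game in the class of that corollary has a worse order.

| Control set $A$ | Error in time |
|---|---|
| finite, with at least three points | $h$ |
| $\{0\}\cup\{2^{-j}:j\ge1\}$ | $h\log(1/h)$ |
| $\{0\}\cup\{j^{-\sigma}:j\ge1\}$, $\sigma>0$ | $h^{(\sigma+1)/(\sigma+2)}$ |
| middle-thirds Cantor set | $h^{\log3/\log6}$ |
| any compact set of positive measure | $\sqrt h$ |

The third row realizes every order strictly between $1/2$ and $1$.

### 6.2 The problem with a single controller

Corollary 2.1 gives order one for the problem of [8] if $A$ is finite or if $f$ does not depend on $a$. The remaining case follows from a theorem of Bárány and Grinberg [2], which we recall. Suppose that the sets $E_0,\dots,E_{\mu-1}\subset\mathbb R^r$ lie in the ball of radius $R$ about the origin, and that $0\in\operatorname{conv}E_n$ for each $n$. Then one can choose an element of each set so that all partial sums have norm at most $2rR$.

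**Proposition 6.1** *Assume A₁ and A₂, with $B$ a single point. Then $|u(nh,x)-u^h(n,x)|\le Ch$, with $C=C(r,T,L,M)$.*

**Proof:** We may take $n=0$. Holding each optimal discrete control for one step gives $u\le u^h+Ch$.

Conversely, let $\alpha$ have trajectory $y$ and cost $\lambda$. For almost every $s\in[t_j,t_{j+1}]$, the point $\alpha(s)$ lies in the compact set

$$S_j=\{a:f(y(t_j),a)\le\lambda+LMh\}.$$

The mean $w_j$ of $g(y(t_j),\alpha(\cdot))$ over that interval therefore lies in $\operatorname{conv}g(y(t_j),S_j)$.

The quoted theorem gives $a_j\in S_j$ such that all partial sums of $g(y(t_j),a_j)-w_j$ have norm at most $4rM$. By Gronwall's inequality, the discrete play with these controls satisfies $|x_j-y(t_j)|\le Ch$. Its cost is at most $\lambda+Ch$. □

So the time estimate $\sqrt h$ of [8] can be improved, contrary to what is suggested in §5 of that report. The example given there concerns the fully discrete error $\sqrt k$ with $h\asymp k$, which is consistent with (19).

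## 7 Conclusions

Neither the maximum cost nor the loss of semiconcavity lowers the order of the discretization in time. An opponent does not lower it either, provided that the minimizing player, who moves first, has finitely many controls. For a fixed compact $A\subset\mathbb R^m$ and dynamics Lipschitz in the control, the worst-case order is given by (4), up to a logarithm.

Two questions are left open. We do not know whether the logarithm in Corollary 5.1 can always be removed when $m\ge2$. We have also not treated the lower value when $f$ depends on the controls.

## 8 Appendix

**Proof of Lemma 2.1:** In this proof the constants depend only on $r$. Let $X$ be a random point of $G$ with density proportional to $e^{\theta\cdot z}$. Its mean is $\bar X=\nabla\Lambda(\theta)$. Put

$$\zeta=\theta'-\theta,\qquad Y=\zeta\cdot(X-\bar X),\qquad s=(\mathbb EY^2)^{1/2},$$

$$\Psi=\Lambda(\theta')-\Lambda(\theta)-\bar X\cdot\zeta=\log\mathbb Ee^Y\ge0.$$

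The case $\zeta=0$ is trivial, so assume $s>0$. We first prove three inequalities.

(i) $\Psi\ge c\min\{s,s^2\}$.

The vector $X$ is log-concave, so Borell's moment inequality [6] gives $\mathbb EY^4\le Cs^4$. By Hölder's inequality, $\mathbb EY^+=\frac12\mathbb E|Y|\ge cs$. The Paley–Zygmund inequality then gives $\mathbb P(Y\ge c_1s)\ge c_1$ for some $c_1>0$. Therefore

$$\mathbb Ee^Y=1+\mathbb E(e^Y-1-Y)\ge1+c_1(e^{c_1s}-1-c_1s),$$

and (i) follows.

(ii) For $z\in G$, let $D(z)=\max_{z'\in G}\theta\cdot z'-\theta\cdot z$. Then $|\zeta\cdot(z-\bar X)|\le Cs\,(2+D(z))$.

Let $\tau=1/(2+D(z))$. The map $y\mapsto(1-\tau)y+\tau z$ sends $G$ into itself and has Jacobian at least $2^{-r}$. The density of $X$ at the image of a point is at least $e^{-\tau D(z)}\ge e^{-1}$ times its density at that point. A change of variables gives

$$s^2\ge2^{-r}e^{-1}\,\mathbb E\big[(1-\tau)Y+\tau\,\zeta\cdot(z-\bar X)\big]^2\ge2^{-r}e^{-1}\tau^2\big(\zeta\cdot(z-\bar X)\big)^2.$$

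(iii) $\theta'\cdot(v-\bar X)\le2\Psi+2r\log2$.

Restrict the integral defining $\Lambda(\theta')$ to $(v+G)/2$, and then use the convexity of $\Lambda$:

$$\begin{aligned}\Lambda(\theta')&\ge\tfrac12\theta'\cdot v+\Lambda(\theta'/2)-r\log2\\&\ge\tfrac12\theta'\cdot v+\Lambda(\theta)+\bar X\cdot(\theta'/2-\theta)-r\log2.\end{aligned}$$

Rearranging gives (iii).

Now let $\gamma=\theta\cdot(w-v)$. Then $D(w)\le3$, $D(v)\le3+\gamma$, and

$$\theta'\cdot(v-w)=-\gamma+\zeta\cdot(v-w).$$

Suppose first that $\gamma\le1$. By (ii), $\zeta\cdot(v-w)\le Cs$. If $\varepsilon_0$ is small enough, then

$$C\varepsilon s\le c\min\{s,s^2\}+C_0\varepsilon^2.$$

Together with (i), this gives (7).

Suppose next that $\gamma>1$. We may assume $\theta'\cdot(v-w)>0$, since the right side of (7) is nonnegative. Then (ii) gives $\gamma<\zeta\cdot(v-w)\le Cs\gamma$. So $s\ge1/C$, and (i) gives $1+s\le C\Psi$. By (iii) and (ii),

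$$\begin{aligned}\theta'\cdot(v-w)&=\theta'\cdot(v-\bar X)+\theta\cdot(\bar X-w)+\zeta\cdot(\bar X-w)\\&\le2\Psi+2r\log2+3+Cs\le C\Psi.\end{aligned}$$

This proves (7) if $\varepsilon_0\le1/C$. □

**Proof of Lemma 2.2:** The first bound holds because $G_i(x)\subset(2M+\delta_i)U$.

For the second, write $\delta=\delta_i$, $G=G_i(x)=K+\delta U$ and $G'=G_i(x')=K'+\delta U$. The convex sets $K$ and $K'$ are at Hausdorff distance at most $\rho=2L|x-x'|$.

Let $\theta=p/\delta$, let $z_0$ maximize $\theta\cdot z$ on $K$, and put $\lambda=1+\rho/\delta$. Then

$$G'\subset K+(\delta+\rho)U\subset z_0+\lambda(G-z_0).$$

On $G$ we have $\theta\cdot(z-z_0)\le1$. Hence

$$\int_{G'}e^{\theta\cdot z}dz\le\lambda^r\int_Ge^{\theta\cdot z+(\lambda-1)\theta\cdot(z-z_0)}dz\le e^{(r+1)\rho/\delta}\int_Ge^{\theta\cdot z}dz.$$

The same inequality holds with $G$ and $G'$ exchanged, and also for $\theta=0$. Therefore $|\Phi_i(x,p)-\Phi_i(x',p)|\le2(r+1)\rho$. □

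**Proof of Lemma 5.1:** We use a discrete Frostman construction, as in [10], followed by the usual averaging over projections [16].

Let $\rho=\omega_A(h)/2$. For small $h$ we have $h/2\le\rho\le1$. Consider the nested grids of half-open cubes of side $2^j\rho$, $j\ge0$. Choose a maximal set $S\subset A$ having at most $2^j$ points in each cube of side $2^j\rho$. Call such a cube *full* if it contains exactly $2^j$ points of $S$.

By maximality, the full cubes cover $A$. The maximal full cubes are disjoint, there are at most $|S|$ of them, and their diameters add up to at most $\sqrt m\,\rho|S|$. Hence

$$2\rho\le h|S|+(\sqrt m\,h\rho|S|)^{1/2},$$

which implies $h|S|\ge c\rho$.

If $m=1$, taking every second point of $S$ gives $q(\rho)\ge|S|/2$. This proves the lemma in that case.

If $m\ge2$, choose a unit vector $\xi$ uniformly at random. Join two points $a,a'\in S$ by an edge when $|\xi\cdot(a-a')|<\rho$. This happens with probability at most $C\min\{1,\rho/|a-a'|\}$. At most $C2^j$ points of $S$ lie within distance $2^j\rho$ of a given point. So the expected degree of each vertex is at most $C\log(1/h)$.

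For some $\xi$, the average degree obeys the same bound. Turán's theorem then gives an independent set of size at least $c|S|/\log(1/h)$. Thus $hq(\rho)\ge c\rho/\log(1/h)$.

Finally, if $A$ has a connected subset with more than one point, some projection of $A$ contains an interval. Then $q(\sqrt h)\ge c/\sqrt h$, and $\underline\omega_A(h)\ge c\sqrt h\ge c\,\omega_A(h)$. □
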